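\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hr}{\hat\rho}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{FPI is contractive whenever SOR-like iteration is,\\ but not conversely}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SOR-like iteration and the fixed point iteration (FPI) for absolute value equations $Ax-|x|=b$ are usually analysed through upper bounds that depend only on $\|A^{-1}\|_2$. In this paper, the two methods are compared directly, for an arbitrary nonsingular $A$. If the SOR-like iteration with parameter $\omega$ is a contraction in some norm, then so is FPI with any parameter $\tau\le\omega^2/(1+(1-\omega)^2)$, and this threshold is exact for every $\omega$. We determine all implications of this kind among the under-relaxed methods. In particular, the parameters for which the SOR-like iteration contracts need not form an interval, and FPI can converge globally on a problem where the SOR-like iteration fails for every $\omega$. For the local convergence factor, taken in the worst case over $b$, either both optimal parameters equal one or FPI is strictly faster, and an eigenvalue condition decides which. For the contraction factor, by contrast, the SOR-like iteration can be faster by an arbitrarily large ratio, already in dimension six.
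\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the absolute value equation (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|=b,
\end{equation}
where $A\in\R^{n\times n}$ is nonsingular, $b\in\R^n$, and the absolute value is taken entrywise. We refer to \cite{mame2006} for its connection with linear complementarity problems and to \cite{survey} for a survey of algorithms. Two widely used algorithms introduce $y=|x|$ and solve one linear system with $A$ per step. The SOR-like iteration of Ke and Ma \cite{kema2017}, with parameter $\omega>0$, is
\begin{equation}\label{eq:sor}
\begin{cases}
x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(y^{(k)}+b),\\
y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.
\end{cases}
\end{equation}
The fixed point iteration (FPI) of Ke \cite{ke2020}, with parameter $\tau>0$, is
\begin{equation}\label{eq:fpi}
\begin{cases}
x^{(k+1)}=A^{-1}(y^{(k)}+b),\\
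y^{(k+1)}=(1-\tau)y^{(k)}+\tau|x^{(k+1)}|.
\end{cases}
\end{equation}
For $\omega=\tau=1$ both become the Picard iteration \cite{rohf2014}.

The convergence conditions of \cite{kema2017,ke2020,chyh2024} were improved by Liu, Luo, Chen and Han as follows.

\begin{theorem}[{\cite[Sections 3 and 4]{llch}}]\label{thm:llch}
Let $\nu=\|A^{-1}\|_2<1$. A step of \eqref{eq:sor} or \eqref{eq:fpi} multiplies the vector of the $2$-norms of the errors in $x$ and $y$ by at most
\[
W=\begin{bmatrix}|1-\omega|&\omega\nu\\ \omega|1-\omega|&\omega^2\nu+|1-\omega|\end{bmatrix}
\quad\text{or}\quad
U=\begin{bmatrix}0&\nu\\0&\tau\nu+|1-\tau|\end{bmatrix},
\]
respectively. One has $\rho(W)<1$ for $0<\omega<\frac{2}{1+\sqrt\nu}$ and $\rho(U)<1$ for $0<\tau<\frac{2}{1+\nu}$. These spectral radii are smallest at $\omega=1$ and $\tau=1$.
\end{theorem}

The conclusion drawn in \cite{llch} is that the two methods are consistent at their optimal parameters. Theorem \ref{thm:llch} contains a second coincidence. The increasing bijection
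\begin{equation}\label{eq:phi}
\varphi(\omega)=\frac{\omega^2}{1+(1-\omega)^2}
\end{equation}
of $(0,2)$ onto itself fixes $1$, and it sends $\frac{2}{1+\sqrt\nu}$ to $\frac{2}{1+\nu}$ for every $\nu$. So a single change of parameter matches both the optimal parameters and the convergence ranges. This raises a question. \emph{Is this a property of the two upper bounds only, or does the behaviour of one method on a given matrix control that of the other?}

To answer it, we need measures of convergence that do not depend on a chosen estimate. Regard \eqref{eq:sor} as a map of $(x^{(k)},y^{(k)})$ and \eqref{eq:fpi} as a map of $y^{(k)}$.
\begin{itemize}
\item The \emph{contraction factors} $\hr_S(\omega)$ and $\hr_F(\tau)$ are the infima, over all norms, of the Lipschitz constants of these maps. They do not depend on $b$. A method is \emph{contractive} if its contraction factor is less than one. In that case \eqref{eq:ave} has a unique solution for every $b$, and the method converges to it globally and linearly.
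\item The \emph{local factors} $\rho_S(\omega)$ and $\rho_F(\tau)$ are the largest spectral radii of the Jacobians of these maps at a solution without zero entries, the maximum being taken over all $b$.
\end{itemize}
Let $\cS_\omega$ and $\cF_\tau$ be the sets of nonsingular matrices $A$, of all orders, for which \eqref{eq:sor} and \eqref{eq:fpi} are contractive. The convergence proofs in \cite{kema2017,ke2020,chyh2024,llch} all establish contractivity. For instance, the estimates in Theorem \ref{thm:llch} hold for the difference of any two runs, so weighted sums of $2$-norms give
\begin{equation}\label{eq:old}
\hr_S(\omega)\le\rho(W),\qquad \hr_F(\tau)\le\rho(U).
\end{equation}

Our contributions are the following. None of them assumes $\nu<1$.
\begin{enumerate}
\item We find all inclusions among the classes with $\omega,\omega',\tau,\tau'\in(0,1)$:
\begin{equation}\label{eq:main}
\begin{aligned}
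\cS_\omega\subset\cF_\tau&\iff\tau\le\varphi(\omega),&\qquad
\cF_\tau\subset\cF_{\tau'}&\iff\tau'\le\tau,\\
\cS_\omega\subset\cS_{\omega'}&\iff\omega=\omega',&
\cF_\tau&\not\subset\textstyle\bigcup_{\omega>0}\cS_\omega .
\end{aligned}
\end{equation}
The first equivalence holds for all $\omega,\tau\in(0,2)$. It turns every contraction theorem for the SOR-like iteration into one for FPI.
\item We show that $\cF_\tau$ contains a matrix on which the SOR-like iteration is locally unstable for every $\omega$ if and only if $\tau<\frac12$.
\item We characterize the matrices for which the two methods are consistent at the parameters that minimize the local factors. On every other matrix on which the SOR-like iteration can be made locally stable, FPI is strictly faster.
\item For contraction factors this ordering can be reversed, and we find the sharp asymptotic bound on the advantage of the SOR-like iteration for each $\omega\in(0,1)$.
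\end{enumerate}

Apart from \cite{llch}, the closest works are the following. Guo, Wu and Li \cite{guwl2019} minimize the spectral radius of the SOR-like iteration matrix for one sign pattern, under a positivity assumption on the spectrum. Chen, Yu and Han \cite{chyh2024} observe that such a spectral radius does not control the iteration when the signs change, and that the minimizer of an upper bound need not be truly optimal. Li, Chen and Han \cite{lich2023} place both methods in a larger family, derive sufficient conditions from $2\times2$ majorants, and compare that family with some of its members. Our tools include the classical passage from SOR to a two-step iteration \cite{gova1961}, here of heavy-ball type \cite{poly1964}, Young's ellipses \cite{youn1971}, and the joint spectral radius \cite{rost1960}. Lee \cite{lee2026} recently applied the last of these to heavy-ball value iteration. We are not aware of an earlier result that deduces contractivity of one of \eqref{eq:sor} and \eqref{eq:fpi} from that of the other.

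Section \ref{sec:pre} expresses the four factors in matrix terms. Section \ref{sec:conv} compares the convergence ranges, and Section \ref{sec:opt} compares the methods at their optimal parameters. Sections \ref{sec:ex} and \ref{sec:con} contain examples and conclusions.

\medskip
\textbf{Notation.} We write $B=A^{-1}$ and $a=1-\omega$. The set of diagonal matrices with diagonal entries $\pm1$ is $\cD$, and $J_i\in\cD$ has its only entry $-1$ in position $i$. The spectral radius is $\rho(\cdot)$. The set of all eigenvalues of all $BD$ with $D\in\cD$ is $\Sigma$. Note that $\Sigma=-\Sigma$. The coefficient of $z^k$ in a power series $f$ is $[z^k]f$, and $(x,x')$ denotes a stacked column vector.

\section{Preliminaries}\label{sec:pre}
The joint spectral radius of a finite set $\mathcal M$ of square matrices is
\[
\hr(\mathcal M)=\lim_{k\to\infty}\max_{M_i\in\mathcal M}\|M_k\cdots M_1\|_2^{1/k}.
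\]

\begin{lemma}[\cite{rost1960,bewa1992}; see also {\cite[Chapter 1]{jung2009}}]\label{lem:jsr}
The number $\hr(\mathcal M)$ is the infimum of $\max_{M\in\mathcal M}\|M\|$ over all induced norms. In particular, it is upper semicontinuous in the matrices. It is at least $\rho(M_k\cdots M_1)^{1/k}$ for every product. It is less than one if and only if $M_k\cdots M_1\to0$ for every sequence in $\mathcal M$. For a block triangular family it is the largest of the joint spectral radii of the diagonal blocks.
\end{lemma}

Put $(\alpha,\beta)=(\omega^2,a^2)$ for the SOR-like iteration and $(\alpha,\beta)=(\tau,0)$ for FPI, and define
\begin{equation}\label{eq:T}
T(D)=\begin{bmatrix}(1+\beta-\alpha)I+\alpha BD&-\beta I\\ I&0\end{bmatrix},
\qquad F_\tau(D)=(1-\tau)I+\tau BD.
\end{equation}
For the SOR-like iteration, $1+\beta-\alpha=2a$.

\begin{lemma}\label{lem:form}
For either method, the contraction factor is $\hr(\{T(D):D\in\cD\})$ and the local factor is $\max_{D\in\cD}\rho(T(D))$. For FPI, $T(D)$ may be replaced by $F_\tau(D)$.
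\end{lemma}

\begin{proof}
Eliminating $y$ from \eqref{eq:sor} or \eqref{eq:fpi} gives
\[
x^{(k+2)}=(1+\beta-\alpha)x^{(k+1)}-\beta x^{(k)}+\alpha B(|x^{(k+1)}|+b).
\]
The changes of variables $(x^{(k)},y^{(k)})\mapsto(x^{(k+1)},x^{(k)})$ for \eqref{eq:sor} and $y^{(k)}\mapsto x^{(k+1)}$ for \eqref{eq:fpi} are affine bijections. In the new variables, the step is continuous and piecewise affine with Jacobians $T(D)$ and $F_\tau(D)$, respectively. Its Lipschitz constant in any norm is the largest induced norm of these Jacobians, so Lemma \ref{lem:jsr} applies. Every vector solves \eqref{eq:ave} for some $b$, so every $D$ occurs at a solution. Finally, for $\beta=0$ the matrix $T(D)$ is block triangular with diagonal blocks $F_\tau(D)$ and $0$.
\end{proof}

When $B$ is singular, we define the four factors by the formulas of Lemma \ref{lem:form}.

\begin{remark}\label{rem:meaning}
A method is contractive exactly when any two of its runs approach each other, provided both use the same, arbitrary, sequence of right-hand sides $b^{(k)}$. One direction is clear. For the other, $b^{(k)}$ can place $x^{(k+1)}$ of both runs in any prescribed open orthant. Their difference then follows any prescribed product of Jacobians, and Lemma \ref{lem:jsr} applies. Failure of contractivity does not by itself assert divergence for a fixed $b$.
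\end{remark}

\begin{lemma}\label{lem:easy}
For $0<s\le1$ we have $\hr_F(s\tau)\le1-s+s\hr_F(\tau)$. Moreover, $\hr_S(\omega)\ge\rho_S(\omega)\ge|a|$ and $\hr_S(\omega)\ge\omega^2\hr_S(1)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:jsr} to the identities $F_{s\tau}(D)=(1-s)I+sF_\tau(D)$, $|\det T(D)|=a^{2n}$ and $\frac12(T(D)-T(-D))=\operatorname{diag}(\omega^2BD,0)$.
\end{proof}

The eigenvalues of the matrices $T(D)$ are the roots of
\begin{equation}\label{eq:char}
\lambda^2-(1+\beta-\alpha+\alpha\mu)\lambda+\beta=0,\qquad\mu\in\Sigma.
\end{equation}
The next lemma is the classical description of these roots by ellipses; cf.\ \cite[Chapter 6]{youn1971}.

\begin{lemma}\label{lem:ellipse}
Let $\mu\ne0$, and let $R\ge|a|$ be the larger modulus of the roots of \eqref{eq:char} for the SOR-like iteration. Then
\begin{equation}\label{eq:ellipse}
\omega^2|\mu|+|4a+\omega^2\mu|=2(R+a^2/R).
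\end{equation}
If $|\mu|+\re\mu>2$, then $R>1$ for all $\omega>0$. If $|\mu|+\re\mu<2$, then $R<1$ for all small $\omega>0$.
\end{lemma}

\begin{proof}
For a root $\lambda\ne0$, the left side of \eqref{eq:ellipse} equals $(|\lambda-a|^2+|\lambda+a|^2)/|\lambda|$, which proves the identity. The left side is at least $4a+\omega^2(|\mu|+\re\mu)$, and exceeds this by $O(\omega^4)$ as $\omega\to0$. The right side increases with $R\ge|a|$ and equals $4a+2\omega^2$ at $R=1$.
\end{proof}

\section{Comparison of the convergence ranges}\label{sec:conv}
In this section, we prove \eqref{eq:main}. We first transfer contractivity from the SOR-like iteration to FPI, and then construct matrices that rule out all further inclusions.

\subsection{From SOR-like iteration to FPI}

\begin{theorem}\label{thm:transfer}
Let $A$ be nonsingular, $\omega\in(0,2)$ and $r=\hr_S(\omega)$. Then
\begin{equation}\label{eq:transfer}
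\hr_F(\varphi(\omega))\le\frac{r+a^2/r}{1+a^2}.
\end{equation}
If $r<1$, then FPI is contractive for every $\tau\in(0,\varphi(\omega)]$, and
\begin{equation}\label{eq:gap}
1-\hr_F(\varphi(\omega))\ge\frac{(1-r)(1-a^2/r)}{1+a^2}\ge\frac{(1-r)^2}{2}.
\end{equation}
\end{theorem}

\begin{proof}
Since $B$ is nonsingular, $r>0$. Let $T(D)$ belong to the SOR-like iteration, and put
\[
P(D)=2aI+\omega^2BD=(1+a^2)F_{\varphi(\omega)}(D).
\]
Define seminorms on $\R^n$ by $g_{-1}=0$, $g_0(x)=\|x\|_2$ and
\[
g_k(x)=\max_{D_1,\dots,D_k\in\cD}\left\|\begin{bmatrix}I&0\end{bmatrix}T(D_k)\cdots T(D_1)\begin{bmatrix}x\\0\end{bmatrix}\right\|_2 .
\]
For all $D,D_1\in\cD$ we have
\[
\begin{bmatrix}P(D)x\\0\end{bmatrix}=T(D)\begin{bmatrix}x\\0\end{bmatrix}-\begin{bmatrix}0\\x\end{bmatrix},
\qquad
T(D_1)\begin{bmatrix}0\\x\end{bmatrix}=-a^2\begin{bmatrix}x\\0\end{bmatrix}.
\]
Hence
\begin{equation}\label{eq:g}
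g_k(P(D)x)\le g_{k+1}(x)+a^2g_{k-1}(x),\qquad k\ge0.
\end{equation}
Let $s>r$. Then $\|x\|:=\sup_{k\ge0}s^{-k}g_k(x)$ is finite, and it is a norm because it dominates $\|x\|_2$. Multiplying \eqref{eq:g} by $s^{-k}$ gives $\|P(D)x\|\le(s+a^2/s)\|x\|$. Letting $s\downarrow r$ proves \eqref{eq:transfer}.

The first inequality in \eqref{eq:gap} restates \eqref{eq:transfer}, and the second follows from $|a|\le r<1$. Smaller values of $\tau$ are covered by Lemma \ref{lem:easy}.
\end{proof}

\begin{remark}
The number $r=\rho(W)$ satisfies $r+a^2/r=2|a|+\omega^2\nu$. For this $r$, the right side of \eqref{eq:transfer} is exactly $\rho(U)$ at $\tau=\varphi(\omega)$. Thus the bound for FPI in \eqref{eq:old} follows from the bound for the SOR-like iteration, which explains the coincidence noted in Section \ref{sec:intro}.
\end{remark}

\subsection{A family of test matrices}
To each method with parameter in $(0,1]$ we attach the function $G(z)=\alpha z/(1-(1+\beta-\alpha)z+\beta z^2)$, that is,
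\[
G_{S,\omega}(z)=\frac{\omega^2z}{(1-az)^2},\qquad G_{F,\tau}(z)=\frac{\tau z}{1-(1-\tau)z}.
\]
Its Taylor coefficients are nonnegative, and $G(1)=1$. For $t\in(0,1)$, let $r_t\in(0,1)$ be the unique number such that the series $G$ converges at $1/r_t$ and $tG(1/r_t)=1$. For parameters in $(0,1)$, put $h=\omega^2/a$ and $c=(1-\tau)/\tau$. The binomial series gives, for $j,k\ge1$,
\begin{equation}\label{eq:coef}
[z^k]G_{S,\omega}^j=\frac{h^ja^kk}{(2j-1)!}\prod_{i=1}^{j-1}(k^2-i^2),
\qquad
[z^k]G_{F,\tau}^j=\tau(1-\tau)^{k-1}c^{1-j}\binom{k-1}{j-1}.
\end{equation}

We now build matrices on which contractivity is decided by the signs of the coefficients of a prescribed polynomial in $G$. Let $p(\zeta)=\sum_{j=1}^Lp_j\zeta^j$ be real, with $L\ge2$ and $p_1>0$. Write $p=p^+-p^-$, where $p^\pm$ has coefficients $p_j^\pm=\max(\pm p_j,0)$. We always scale $p$ by a positive constant so that $p^+(1)=1$, and we omit this constant when only signs matter.

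Let $n=L+3$. For $y\in\R^n$ put
\[
u=\tfrac12(y_1+y_2),\qquad w_1=\tfrac12(y_1-y_2),\qquad w_j=y_{j+1}\quad(2\le j\le L).
\]
For $0<t\le1$, define $B_t\in\R^{n\times n}$ by
\begin{equation}\label{eq:Bt}
\begin{aligned}
(B_ty)_1=(B_ty)_2&=t(u+y_{n-1}+y_n),&\qquad (B_ty)_{j+2}&=w_j\quad(1\le j<L),\\
(B_ty)_{n-1}&=\frac{t^L}{2}\sum_{j=1}^L|p_j|w_j,& (B_ty)_n&=\frac{t^L}{2}\sum_{j=1}^Lp_jw_j .
\end{aligned}
\end{equation}
In the coordinates $(w_1,\dots,w_L,y_{n-1},y_n,u)$, this matrix is lower triangular with diagonal $(0,\dots,0,t)$. Informally, the first two signs of $D$ decide whether a signal enters the chain $w_1,\dots,w_L$, and the last two decide whether it returns through $p^+$ or through $p^-$.

\begin{lemma}\label{lem:test}
Fix one of the methods with a parameter in $(0,1]$, and let $\delta_k=[z^k]\,p(G(z))$.
\begin{enumerate}
\item[(a)] If $\delta_k\ge0$ for all $k$, then for $0<t<1$ the contraction factor for $B=B_t$ equals $r_t<1$.
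\item[(b)] If $\delta_m<0$ for some $m$, then the contraction factor exceeds one for all $B$ near $B_1$ and all parameters near the given one.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider $(x^{(k+1)},x^{(k)})=T(D_k)(x^{(k)},x^{(k-1)})$ for $k\ge0$. Put $y^{(k)}=D_kx^{(k)}$, and form $u^{(k)}$ and $w_j^{(k)}$ from $y^{(k)}$. Identify each sequence indexed by $k\ge0$ with its generating series. The recursion becomes
\begin{equation}\label{eq:series}
x=f+G\,B_ty,\qquad f=\frac{x^{(0)}-\beta zx^{(-1)}}{1-(1+\beta-\alpha)z+\beta z^2}.
\end{equation}

(a) Fix $s\in(r_t,1)$, so that $\gamma=G(1/s)$ lies in $(1,1/t)$. Let the initial vectors lie in the unit ball. Absolute values, maxima and inequalities of series are meant coefficientwise. The letter $E$ stands for various series that have nonnegative coefficients, converge at $1/s$, and depend neither on the $D_k$ nor on the initial vectors.

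By \eqref{eq:series}, $|w_{j+1}|=|x_{j+2}|\le G|w_j|+E$ for $j<L$. Hence $|w_j|\le G^{j-1}|w_1|+E$, and therefore
\[
|x_{n-1}\pm x_n|\le t^Lp^\pm(G)|w_1|+E.
\]
The hypothesis says that $p^-(G)\le p^+(G)$. It follows that
\[
|x_{n-1}|+|x_n|=\max_\pm|x_{n-1}\pm x_n|\le t^Lp^+(G)|w_1|+E.
\]
Let $M=\max(|x_1|,|x_2|)$, and note that $M=|u|+|w_1|$. The first two rows of \eqref{eq:series} give
\[
M\le tG\bigl(|u|+t^Lp^+(G)|w_1|\bigr)+E.
\]
Multiply the $k$th coefficient by $s^{-k}$ and sum over $k\le K$. Since $t^Lp^+(\gamma)\le(t\gamma)^L<1$, the sum $N_K=\sum_{k\le K}s^{-k}M^{(k)}$ satisfies
\[
N_K\le t\gamma N_K+E(1/s).
\]
So $N_K$ is bounded, uniformly in $K$ and in the $D_k$. By the preceding inequalities, every coordinate of $x^{(k)}$ is then $O(s^k)$, with a uniform constant. Hence the contraction factor is at most $s$, and thus at most $r_t$. Conversely, $t$ is an eigenvalue of $B_t$, so $r_t$ is an eigenvalue of $T(I)$ by \eqref{eq:char}.

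(b) Let $B=B_1$ and $\xi=(1,1,0,\dots,0)$. Define $q\in\R^n$ by
\[
q_1=q_{n-1}=q_n=1,\qquad q_2=0,\qquad q_{j+1}=\sum_{i\ge j}p_i^+\quad(2\le j\le L).
\]
From \eqref{eq:Bt} and $p^+(1)=1$ we get $B_1\xi=\xi$, $q^\top B_1=q^\top$ and $q^\top\xi=1$. By \eqref{eq:char}, the eigenvalue $1$ of $T(I)$ is simple and all others lie in $[0,1)$. Thus $T(I)^N\to\hat\xi\ell^\top$ as $N\to\infty$, where $\hat\xi=(\xi,\xi)$ and $\ell=(q,-\beta q)/(1-\beta)$. Moreover,
\begin{equation}\label{eq:ell}
\ell^\top T(D)(x,x')=\ell^\top(x,x')+\frac{\alpha}{1-\beta}\,q^\top(D-I)x .
\end{equation}

Start from $\hat\xi$, and take $D_0=J_2$, $D_m=J_n$ and $D_k=I$ otherwise. Then $x_1^{(k)}=x_2^{(k)}$ for all $k$, so the series $w_1$ is the constant $1$. By \eqref{eq:series}, $w_j=G^{j-1}$ and $x_n=\frac12p(G)$. In particular, $x_n^{(m)}=\delta_m/2$. Since $q_2=0$ and $q_n=1$, \eqref{eq:ell} shows that $Q=T(D_m)\cdots T(D_0)$ satisfies
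\[
\ell^\top Q\hat\xi=1-\frac{\alpha\delta_m}{1-\beta}>1 .
\]
This number is the limit of $\rho(T(I)^NQ)$ as $N\to\infty$. So some finite product has spectral radius greater than one, and this persists under small changes of $B$ and of the parameter.
\end{proof}

The matrix $B_t$ is singular, but $B_t+\varepsilon I$ is nonsingular for $\varepsilon>0$. By a \emph{test matrix for $p$} we mean
\[
A=(B_t+\varepsilon I)^{-1},
\]
where first $t<1$ is taken sufficiently close to $1$ and then $\varepsilon>0$ is taken sufficiently small. Given finitely many methods, upper semicontinuity shows that those in case (a) are contractive on a test matrix, while those in case (b) are not.

\subsection{Exactness of the threshold}

\begin{theorem}\label{thm:sharp}
Let $\omega,\tau\in(0,2)$. Then $\cS_\omega\subset\cF_\tau$ if and only if $\tau\le\varphi(\omega)$. If $\tau>\varphi(\omega)$, then $\cS_\omega\setminus\cF_\tau$ contains a matrix of order at most six.
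\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:transfer}. Let $\tau>\varphi(\omega)$.

\textbf{Case 1:} $\omega\ge1$. Take $n=1$ and $B=\nu=2/\tau-1\in(0,1)$. Then $\hr_F(\tau)=\tau-1+\tau\nu=1$. Since $\varphi(\omega)<2/(1+\nu)$, we have $\omega<2/(1+\sqrt\nu)$, and \eqref{eq:old} gives $\hr_S(\omega)<1$.

\textbf{Case 2:} $\omega<1$. By Lemma \ref{lem:easy} we may assume that $\tau<1$. Take
\begin{equation}\label{eq:p1}
p(\zeta)=h^2\zeta-2h\zeta^2+5\zeta^3 .
\end{equation}
By \eqref{eq:coef},
\[
[z^k]\,p(G_{S,\omega})=\frac{h^3a^kk}{24}(k^2-4)(k^2-9),
\qquad
[z^2]\,p(G_{F,\tau})=h\tau\bigl(h-(h+2)\tau\bigr).
\]
The first expression is nonnegative for all integers $k\ge0$. The second is negative, because $h/(h+2)=\varphi(\omega)$. So a test matrix for $p$ lies in $\cS_\omega\setminus\cF_\tau$.
\end{proof}

Lemma \ref{lem:easy} gives $\cF_\tau\subset\cF_{\tau'}$ for $\tau'\le\tau$. This inclusion fails for $\tau'>\tau$, by Theorem \ref{thm:sharp} with $\omega=\varphi^{-1}(\tau)$. In particular, decreasing the parameter never destroys the contractivity of FPI. The SOR-like iteration behaves differently.

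\begin{theorem}\label{thm:anti}
If $\omega,\omega'\in(0,1)$ are distinct, then $\cS_\omega\not\subset\cS_{\omega'}$. Moreover, there is a matrix of order six for which $\{\omega\in(0,1):\hr_S(\omega)<1\}$ is disconnected.
\end{theorem}

\begin{proof}
Let $a'$ and $h'$ correspond to $\omega'$, and put $\eta=h'/h$. Since $h$ increases strictly with $\omega$, we have $\eta\ne1$. Let $\psi$ be the power series with $\psi(0)=0$ and $G_{S,\omega}\circ\psi=G_{S,\omega'}$. We claim that $\psi$ has a negative coefficient.

With the Koebe function $K(z)=z/(1-z)^2$, we have $G_{S,\omega}(z)=hK(az)$. Hence $\psi(z)=\chi(a'z)/a$, where
\[
K\circ\chi=\eta K,\qquad \chi(z)=\sum_{k\ge1}\chi_kz^k=\eta z+2\eta(1-\eta)z^2+\cdots .
\]
This proves the claim for $\eta>1$. Let $\eta<1$. Since $K$ maps the unit disc conformally onto $\mathbb C\setminus(-\infty,-\frac14]$, the function $\chi$, known as a Pick function, maps the disc holomorphically into itself. Suppose that all $\chi_k\ge0$. Then $\sum\chi_k\le1$, and $\chi$ is continuous on the closed disc. At $z=e^{i\theta}$ with small $\theta>0$, the equation $K\circ\chi=\eta K$ gives
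\[
\chi+\chi^{-1}=2-(2-2\cos\theta)/\eta\in(-2,2),
\]
so $|\chi(e^{i\theta})|=1$. But $\chi_1,\chi_2>0$ forces $|\chi(e^{i\theta})|<\sum\chi_k\le1$. This contradiction proves the claim.

Choose $m\ge2$ with $[z^m]\psi<0$. The polynomials $\prod_{i=1}^{j-1}(X-i^2)$, $j\ge1$, form a basis of $\R[X]$. So by \eqref{eq:coef} there is a polynomial $p$ with
\[
\delta_k:=[z^k]\,p(G_{S,\omega})=a^kk\prod_{i=2}^m(k^2-i^2)^2\ge0\qquad\text{for all }k.
\]
Here $\delta_1>0$, so $p_1>0$, and $\delta_2=\dots=\delta_m=0$. Consequently
\[
p(G_{S,\omega'})=\sum_k\delta_k\psi^k=\delta_1\psi+O(z^{m+1})
\]
has a negative coefficient. A test matrix for $p$ lies in $\cS_\omega\setminus\cS_{\omega'}$.

For the last assertion, use \eqref{eq:p1}. By \eqref{eq:coef}, for $k\ge1$ the coefficient $[z^k]\,p(G_{S,\omega'})$ has the sign of
\begin{equation}\label{eq:disc}
X^2-(8+3\eta)X+24,\qquad X=\eta(k^2-1).
\end{equation}
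For $\eta\le\frac12$ this is always positive, since the discriminant is negative. For $k=3$ it equals $8(1-\eta)(3-5\eta)$, which is negative when $\frac35<\eta<1$. So on a test matrix the SOR-like iteration is contractive at $\eta=\frac12$ and at $\eta=1$, but not at $\eta=\frac34$.
\end{proof}

\subsection{Failure of the converse}
For $\tau\ge1$ we have $\cF_\tau\subset\cF_1=\cS_1$. For smaller $\tau$ there is no converse to Theorem \ref{thm:transfer}, even if $\omega$ may depend on $A$.

\begin{theorem}\label{thm:noconv}
For every $\tau\in(0,1)$, the class $\cF_\tau$ contains a matrix of order six with $\hr_S(\omega)>1$ for all $\omega>0$.
\end{theorem}

\begin{proof}
Take $p(\zeta)=45\zeta-9c\zeta^2+c^2\zeta^3$, where $c=(1-\tau)/\tau$. By \eqref{eq:coef},
\[
[z^k]\,p(G_{F,\tau})=\tfrac12\tau(1-\tau)^{k-1}(k-10)(k-11)\ge0\qquad(k\ge1).
\]
So test matrices for $p$ lie in $\cF_\tau$. It remains to find one neighbourhood of $B_1$ on which $\hr_S(\omega)>1$ for all $\omega\in(0,1]$. Lemma \ref{lem:easy} then covers $\omega>1$.

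\textbf{Step 1:} Lemma \ref{lem:test}(b) applies to each $\omega\in(0,1]$. For $\omega=1$ we have $G=z$ and $\delta_2=-9c<0$. For $\omega<1$, put $X_k=ch(k^2-1)$ and
\[
g(X)=45-\tfrac32X+\tfrac1{120}X^2 .
\]
The convex function $g$ is negative at $45$ and at $120$, hence on $[45,120]$. By \eqref{eq:coef}, $\delta_k$ has the sign of $g(X_k)-chX_k/40$. Let $k\ge2$ be the least index with $X_k\ge45$. If $k=2$, this expression equals $45-\frac32X_2<0$. If $k\ge3$, then $X_k\le\frac83X_{k-1}<120$, and again $\delta_k<0$.

\textbf{Step 2:} the limit $\omega\to0$. In the variables $x^{(k)}$ and $v^{(k)}=(x^{(k)}-ax^{(k-1)})/\omega$, the action of $T(D)$ is
\[
v^{(k+1)}=av^{(k)}+\omega BDx^{(k)},\qquad x^{(k+1)}=ax^{(k)}+\omega v^{(k+1)} .
\]
So in these variables, for fixed $s>0$ and $(\omega,B)\to(0,B_1)$,
\begin{equation}\label{eq:limit}
T(D)^{\lfloor s/\omega\rfloor}\to e^{sH(D)},\qquad H(D)=\begin{bmatrix}-I&I\\B_1D&-I\end{bmatrix}.
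\end{equation}
The matrix $H(I)$ has the simple eigenvalue $0$, and its other eigenvalues are $-1$ and $-2$. With $\hat\xi$ and $q$ as in Lemma \ref{lem:test}, we get $e^{sH(I)}\to\hat\xi\ell^\top$ as $s\to\infty$, where now $\ell=\frac12(q,q)$. Solutions of $\frac{d}{ds}(x,v)=H(D)(x,v)$ satisfy
\[
\Bigl(\frac{d}{ds}+1\Bigr)^2x=B_1Dx,\qquad \frac{d}{ds}\,\ell^\top(x,v)=\tfrac12q^\top(D-I)x .
\]

Start from $\hat\xi$. Use $D=J_2$ on $[0,s_1]$ and $D=I$ on $[s_1,s_2]$, where $s_2=\sqrt{45/c}$. During this time $\ell^\top(x,v)$ stays equal to $1$. The $j$-fold convolution of $se^{-s}$ is $s^{2j-1}e^{-s}/(2j-1)!$, so $x_n(s_2)$ is a positive multiple of
\[
\int_0^{s_1}(s_2-s)e^{-(s_2-s)}g\bigl(c(s_2-s)^2\bigr)x_1(s)\,ds .
\]
This is negative for small $s_1>0$, because $g(45)<0$ and $x_1(0)=1$. Next use $D=J_n$ for a short time, during which $x_n$ stays negative. This makes $\ell^\top(x,v)>1$. Finally use $D=I$ for a long time. As in Lemma \ref{lem:test}(b), the resulting product of four exponentials has spectral radius greater than one.

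By \eqref{eq:limit}, there are $\omega_0>0$ and a neighbourhood of $B_1$ on which $\hr_S(\omega)>1$ for all $\omega<\omega_0$. Step 1 and the compactness of $[\omega_0,1]$ complete the proof.
\end{proof}

For $\tau<\frac12$, the SOR-like iteration can fail in a stronger sense.

\begin{theorem}\label{thm:half}
The class $\cF_\tau$ contains a matrix with $\rho_S(\omega)>1$ for all $\omega>0$ if and only if $\tau<\frac12$.
\end{theorem}

\begin{proof}
Let $\tau\ge\frac12$ and $A\in\cF_\tau\subset\cF_{1/2}$. Every $\mu\in\Sigma$ satisfies $|1+\mu|<2$. Hence $\re\mu<1$ and $|\mu|^2<3-2\re\mu\le(2-\re\mu)^2$. By Lemma \ref{lem:ellipse}, $\rho_S(\omega)<1$ for small $\omega$.

Now let $\tau<\frac12$. For $n\ge3$ put $\theta=\pi/n$ and $\kappa=\tan^2(\theta/2)$. Let $V\in\R^{n\times2}$ have the rows $\sqrt{2/n}\,[\cos j\theta,\ \sin j\theta]$, $1\le j\le n$, so that $V^\top V=I$. Let $R_\theta$ be the plane rotation through $\theta$, and set
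\[
B_0=(1+\kappa)VR_\theta V^\top .
\]
For $B=B_0$, the range of $V$ is invariant under every $F_\tau(D)$. The action on the quotient is $(1-\tau)I$, and the action on the range is
\[
C(D)=(1-\tau)I+\tau(1+\kappa)R_\theta V^\top DV .
\]

For a unit vector $w=(\cos\vartheta,\sin\vartheta)$ we have $w^\top R_\theta V^\top DVw=\frac2n\sum_jD_{jj}\gamma_j$, where
\[
\gamma_j=\cos(j\theta-\vartheta)\cos((j+1)\theta-\vartheta)=\tfrac12\bigl(\cos\theta+\cos((2j+1)\theta-2\vartheta)\bigr).
\]
The $\gamma_j$ sum to $\frac n2\cos\theta$, and each is at least $-\sin^2(\theta/2)$. At most one is negative, since an open interval of length $\pi$ contains at most one zero of the cosine. Therefore
\[
w^\top R_\theta V^\top DVw\le\cos\theta+\tfrac4n\sin^2(\theta/2)=1-\bigl(2-\tfrac4n\bigr)\frac{\kappa}{1+\kappa}.
\]
Together with $\|V^\top DV\|_2\le1$, this gives
\[
\|C(D)\|_2^2\le1+\tau\kappa\Bigl(2+\tau\kappa-4(1-\tau)\bigl(1-\tfrac2n\bigr)\Bigr).
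\]
As $\tau<\frac12$, the right side is less than one for large $n$. By Lemma \ref{lem:jsr}, $A=(B_0+\varepsilon I)^{-1}$ lies in $\cF_\tau$ for small $\varepsilon>0$.

Finally, $A^{-1}$ has the eigenvalue $\mu=(1+\kappa)e^{i\theta}+\varepsilon$, and $|\mu|+\re\mu>(1+\kappa)(1+\cos\theta)=2$. By Lemma \ref{lem:ellipse}, the SOR-like iteration has $\rho(T(I))>1$ for all $\omega>0$.
\end{proof}

\begin{remark}
For $\tau=\frac18$ one can take $n=5$. For any matrix constructed in this proof, choose $b$ so that the unique solution is positive. A convergent SOR-like sequence eventually stays in the positive orthant, so its error enters the stable subspace of $T(I)$, which is a proper subspace. The affine pieces of the step are invertible (for $\omega=1$, use the map $x\mapsto B(|x|+b)$), so preimages of null sets are null. Thus FPI converges from every starting point, whereas for each $\omega$ the SOR-like iteration fails to converge from almost every starting point.
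\end{remark}

\section{Comparison at the optimal iterative parameters}\label{sec:opt}
In this section, the parameters are tuned to the given matrix. A star denotes the infimum over the parameter, as in $\rho_S^*=\inf_{\omega>0}\rho_S(\omega)$.

\subsection{Optimal parameters for the local factor}
Let $\rho_P=\max_{\mu\in\Sigma}|\mu|=\rho_S(1)=\rho_F(1)$ be the local factor of the Picard iteration.

\begin{theorem}\label{thm:local}
Let $A$ be nonsingular with $\rho_S^*<1$. Then $\rho_S^*$ and $\rho_F^*$ are attained, and the following alternative holds.
\begin{enumerate}
\item[(i)] If some $\mu\in\Sigma$ satisfies $|\mu|=\rho_P$ and $|\re\mu|\ge|\mu|^2$, then $\omega=1$ and $\tau=1$ are the only minimizers of $\rho_S$ and $\rho_F$.
\item[(ii)] Otherwise, all minimizers of $\rho_S$ and $\rho_F$ lie in $(0,1)$, and $\rho_F^*<\rho_S^*<\rho_P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\omega\ne1$ satisfy $r=\rho_S(\omega)<1$, and put $d=a^2/r$. We first show that
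\begin{equation}\label{eq:disk}
\bigl|2(|a|-d)+\omega^2\mu\bigr|\le r-d\qquad\text{for all }\mu\in\Sigma .
\end{equation}
By \eqref{eq:ellipse} and $\Sigma=-\Sigma$, each point $\sigma=2|a|+\omega^2\mu$ lies in the filled ellipse with foci $\pm2a$ and semiaxes $r\pm d$. If $r=|a|$, this ellipse is the segment between the foci. That would force $\Sigma=\{0\}$, which is impossible. Hence $d<|a|<r$.

Since $|a|-d>0$ and $\Sigma=-\Sigma$, it suffices to prove \eqref{eq:disk} when $\re\mu\ge0$. The part of the ellipse with $\re\sigma\ge2|a|$ is the convex hull of the arc
\[
\sigma=re^{i\theta}+de^{-i\theta},\qquad(r+d)\cos\theta\ge2|a| .
\]
On this arc $r\cos\theta>|a|>d$, and so
\[
|\sigma-2d|^2=(r-d)^2-4d(1-\cos\theta)(r\cos\theta-d)\le(r-d)^2 .
\]
This proves \eqref{eq:disk}.

Take $\tau=\omega^2/(\omega^2+2|a|-2d)$. The denominator is at least $1+a^2-2d$, which is positive. Dividing \eqref{eq:disk} by the denominator gives
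\begin{equation}\label{eq:strict}
\rho_F(\tau)\le\frac{r-d}{1+a^2-2d}=r-\frac{d(1-r)^2}{1+a^2-2d}<\rho_S(\omega).
\end{equation}
In particular, $\rho_F^*\le\rho_S^*<1$. Both local factors are continuous, tend to $1$ as the parameter tends to $0$, and are at least $1$ for parameters at least $2$. So both infima are attained. Applying \eqref{eq:disk} to $\pm\mu$ gives $r\ge\omega^2\rho_P$, and similarly $\rho_F(\tau)\ge\tau\rho_P$ for all $\tau$. Hence no minimizer exceeds $1$.

We now use the identity
\begin{equation}\label{eq:expand}
|\mu+s(1-\mu)|^2=|\mu|^2+2s(\re\mu-|\mu|^2)+s^2|1-\mu|^2,\qquad s\in\R .
\end{equation}

\textbf{Case (i).} Replacing $\mu$ by $-\mu$ if needed, assume that $\re\mu\ge|\mu|^2$. We have $\mu\ne1$, since otherwise \eqref{eq:char} would have the root $1$ for every $\omega$. With $s=1-\tau$, \eqref{eq:expand} gives $\rho_F(\tau)>\rho_P$ for $\tau<1$. So $\tau=1$ is the only minimizer of $\rho_F$. A minimizer $\omega\ne1$ of $\rho_S$ would give $\rho_F^*<\rho_S^*\le\rho_P$ by \eqref{eq:strict}, a contradiction.

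\textbf{Case (ii).} As $a\downarrow0$, the larger root of \eqref{eq:char} is $\mu+2a(1-\mu)+O(a^2)$. If $|\mu|=\rho_P$, its modulus is less than $\rho_P$ for small $a>0$, by \eqref{eq:expand}. If $|\mu|<\rho_P$, the same holds by continuity. Since $\Sigma$ is finite, $\rho_S^*<\rho_P$. Thus every minimizer of $\rho_S$ is less than $1$, and \eqref{eq:strict} gives $\rho_F^*<\rho_S^*$. Hence $\tau=1$ is not a minimizer either.
\end{proof}

\begin{remark}
Under the hypothesis of the theorem, the real elements of $\Sigma$ lie in $[-1,1]$ by Lemma \ref{lem:ellipse}. So case (i) holds whenever $\rho_P$ is attained by a real eigenvalue. This is so if $A$ is symmetric, because $\rho(BD)\le\|B\|_2=\rho(B)$, and if $A^{-1}\ge0$, by the Perron--Frobenius theorem. For these matrices the consistency found in \cite{llch} holds for the true local factors. Example \ref{ex:four} shows that it can fail even when $\nu<1$. The maximum over $b$ matters here: for a single sign pattern, over-relaxation can be the best choice \cite{guwl2019}.
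\end{remark}

\subsection{Optimal parameters for the contraction factor}
A contraction factor $r$ close to one corresponds to about $1/(1-r)$ steps per reduction of the error bound by the factor $e$. We therefore compare the gaps $1-r$. In contrast with Theorem \ref{thm:local}, the SOR-like iteration can now beat every choice of $\tau$.

\begin{theorem}\label{thm:ratio}
Let $\omega\in(0,1)$. Then
\[
\limsup_{A\in\cS_\omega,\ \hr_S(\omega)\to1}\ \frac{1-\hr_S(\omega)}{1-\hr_F^*}=\frac{1+(1-\omega)^2}{1-(1-\omega)^2},
\]
and the same holds if $A$ is restricted to order six. Consequently, $(1-\hr_S^*)/(1-\hr_F^*)$ is unbounded on the matrices of order six with $\hr_S^*<1$. On the other hand, $1-\hr_F^*\ge\frac12(1-\hr_S^*)^2$ whenever $\hr_S^*<1$.
\end{theorem}

\begin{proof}
The upper bound and the last assertion follow from \eqref{eq:gap}. For the lower bound, fix $\tau_1\in(\varphi(\omega),1)$, and take a test matrix for \eqref{eq:p1} that lies in $\cS_\omega\setminus\cF_{\tau_1}$. By Lemma \ref{lem:easy}, $\hr_F(\tau)\ge1$ for $\tau\ge\tau_1$. For $\tau<\tau_1$, the eigenvalue $t+\varepsilon$ of $B$ gives $\hr_F(\tau)\ge1-\tau(1-t)$. Hence
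\[
0<1-\hr_F^*\le\tau_1(1-t).
\]
The same eigenvalue, Lemma \ref{lem:test}(a) and upper semicontinuity show that $\hr_S(\omega)\to r_t$ as $\varepsilon\to0$. The equation $tG_{S,\omega}(1/r_t)=1$ can be written as
\[
(1-r_t)(1-a^2/r_t)=\omega^2(1-t),
\]
and $r_t\to1$ as $t\to1$. So the upper limit is at least $\omega^2/(\tau_1(1-a^2))$. Letting $\tau_1\downarrow\varphi(\omega)$ gives the stated value, which tends to infinity as $\omega\to0$.
\end{proof}

\section{Numerical examples}\label{sec:ex}
The two examples below illustrate the results. All values are evaluated from the explicit formulas above.

\begin{example}\label{ex:four}
Let $A^{-1}=\frac25Z$, where $Z\in\R^{4\times4}$ has entries $Z_{ij}=\operatorname{sign}(j-i)$. This matrix is familiar from the theory of the sign-real spectral radius \cite{rump1997}. Its principal minors are $1$ in even order and $0$ in odd order. So the characteristic polynomial of $ZD$ is $\lambda^4+6\lambda^2+1$, $\lambda^4-1$ or $(\lambda^2-1)^2$, and
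\[
\Sigma=\tfrac25\{\pm1,\ \pm i,\ \pm i(\sqrt2-1),\ \pm i(\sqrt2+1)\},\qquad \rho_P=\nu=\tfrac25(\sqrt2+1)<1 .
\]
Theorem \ref{thm:llch} selects $\omega=\tau=1$, but case (ii) of Theorem \ref{thm:local} holds. For $\tau\le1$,
\[
\rho_F(\tau)=\max\Bigl\{\sqrt{(1-\tau)^2+\tau^2\nu^2},\ 1-\tfrac35\tau\Bigr\},
\]
with minimum $\nu/\sqrt{1+\nu^2}$ at $\tau=1/(1+\nu^2)$. The function $\rho_S$ is given by \eqref{eq:ellipse}. Table \ref{tab} lists the rounded optimal values. In the worst case over solutions without zero entries, tuned FPI asymptotically needs about one tenth of the steps of the Picard iteration.

\begin{table}[htp]
\centering
\caption{Local factors for Example \ref{ex:four}.}\label{tab}
\begin{tabular}{lll}
\hline
Method&Parameter&Local factor\\ \hline
Picard&$\omega=\tau=1$&$0.966$\\
SOR-like, optimal&$\omega\approx0.76$&$0.758$\\
FPI, optimal&$\tau\approx0.52$&$0.695$\\ \hline
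\end{tabular}
\end{table}
\end{example}

\begin{example}
For $\omega=\frac12$ we have $h=\frac12$ and $\varphi(\omega)=\frac15$. The polynomial \eqref{eq:p1} gives
\[
B_t=\operatorname{diag}\Bigl(\frac t2,\frac t2,\frac12,1,\frac{t^3}{84},\frac{t^3}{84}\Bigr)
\begin{bmatrix}
1&1&0&0&2&2\\
1&1&0&0&2&2\\
1&-1&0&0&0&0\\
0&0&1&0&0&0\\
1&-1&8&40&0&0\\
1&-1&-8&40&0&0
\end{bmatrix}.
\]
Let $A=(B_t+\varepsilon I)^{-1}$, with $t$ sufficiently close to $1$ and then $\varepsilon$ sufficiently small. FPI is contractive for $\tau\le0.2$ and is not contractive for $\tau\ge0.21$. By \eqref{eq:disc}, the SOR-like iteration is contractive at $\omega=\frac13$ and at $\omega=\frac12$, but not at $\omega=0.45$.
\end{example}

\section{Conclusions}\label{sec:con}
The agreement of the SOR-like iteration and FPI at $\omega=\tau=1$ is one point of the correspondence $\tau=\omega^2/(1+(1-\omega)^2)$. Contractivity passes along this correspondence from the SOR-like iteration to FPI, the threshold is exact, and for under-relaxed parameters there is no converse. With parameters tuned to the local factor, the two methods either coincide or FPI is strictly faster. With parameters tuned to the contraction factor, either can be better.

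Three questions are not settled here: the remaining inclusions when both parameters exceed one, the best exponent in the quadratic bound of Theorem \ref{thm:ratio}, and whether Theorem \ref{thm:transfer} has an analogue that assumes only convergence for each fixed $b$.

\end{document}
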